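# Grand couplings and contraction rates for diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reflection coupling shows that a diffusion whose drift is dissipative at large distances contracts Kantorovich distances at a dimension-free rate. It couples only two copies at a time. We ask whether a single coupling can achieve this for all starting points. For Lipschitz drifts we construct such a coupling, with $\mathbb E|X_t^x-X_t^y|\le Ae^{-\bar ct}|x-y|$ for all $x,y$. The constants do not depend on the dimension, and $\bar c$ is comparable to the rate for reflection coupling. The construction extends to weakly interacting systems. In contrast to the case of two copies, the prefactor cannot in general be removed by passing to a concave function of the distance: this is possible for all drifts in the class if and only if the dimension is at most three.

## 1 Introduction

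Let $p_t(x,dy)$ be the transition kernels of the equation
$$dX_t=b(X_t)\,dt+dB_t \tag{1}$$
in $\mathbb R^d$, where $B$ is a Brownian motion, and put
$$\kappa(r)=\inf\{-2r^{-2}(x-y)\cdot(b(x)-b(y)):\ |x-y|=r\}.$$
Throughout, we assume that there are constants $K,R>0$, $L\ge0$ and $\Lambda\ge K$ such that
$$\kappa\ge -L\ \text{ on }(0,\infty),\qquad \kappa\ge K\ \text{ on }[R,\infty),\qquad |b(x)-b(y)|\le\Lambda|x-y|. \tag{2}$$
The drift need not be a gradient.

Building on Lindvall and Rogers [15] and Chen and Wang [5], Eberle [7] constructed a concave function $f$, comparable to the identity, and a dimension-free rate $c>0$ such that
$$\mathbb E f(|X_t-Y_t|)\le e^{-ct}f(|x-y|) \tag{3}$$
for the reflection coupling $(X,Y)$ started at $(x,y)$. The theory has since been extended to $L^p$ Wasserstein distances [17, 18]. For gradient drifts, Lu [16] recently obtained dimension-free contraction for all $p\le\infty$.

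These results concern two copies. In the strictly convex case more is true: the synchronous coupling contracts all pairs of starting points at once. Reflection coupling cannot do so, because the mirror is determined by the pair. This suggests the following question.

> *Can the dimension-free contraction be realized for all starting points on one probability space?*

We call a jointly measurable family $(X_t^x)_{x\in\mathbb R^d,\,t\ge0}$ a *grand coupling* if each process $X^x$ has the law of the solution of (1) started at $x$. Under a grand coupling, copies that share a random seed can be run without knowing each other's positions. This is the structure behind coupling from the past [21] and iterated random functions [6].

We show that the answer is yes for the Euclidean distance with a prefactor (Theorem 2). For the strict form (3), it is yes if $d\le3$ and $f$ is suitably chosen, and in general no if $d\ge4$ (Theorems 5 and 6).

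The known grand couplings do not give these results. For the synchronous coupling, the direct estimate from (2) allows small distances to grow like $e^{Lt/2}$. Synchronization has been proved under further assumptions such as large noise [8, 18, 19], but additive noise can also produce positive Lyapunov exponents [4]. Arbitrary laws can be coupled so that all total variation distances are attained up to a factor 2 [1, 10, 13]; see [14] for grand couplings of one-dimensional Brownian motions. This does not control how far apart two outputs are when they differ, and independent Gaussian samples are at distance of order $\sqrt d$. Indeed, Li and Anantharam [13] showed that for general families of laws, simultaneous coupling loses a factor of order $d^{q/2}$ for the cost $|x-y|^q$, $0<q<1$. For $q=1$ and $d\ge2$ no finite factor suffices.

Three examples indicate what is obtained below.

**Example 1 (Gaussian mixtures).** Let $b=-\nabla U/2$, where $e^{-U}$ is a mixture of standard Gaussians with centres in a ball of radius $D$. Then (2) holds with constants depending only on $D$, although the non-convex directions may span $\mathbb R^d$. Theorem 2 gives a contracting grand coupling whose constants depend only on $D$.

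**Example 2 (Interacting particles).** For $n$ such diffusions with a weak Lipschitz interaction of mean-field or nearest-neighbour type, Theorem 4 gives a grand coupling that contracts the $\ell^1$ distance uniformly in $n$ and $d$.

**Example 3 (A local maximum).** Suppose that $b=-\nabla U/2$ with $U(x)=-L|x|^2/2$ on a ball of diameter $D$. If $d\ge2$ and $LD^2\ge12$, no grand coupling satisfies (3) with Eberle's function $f$, even for $c=0$. If $d\ge4$ and $LD^2\ge30$, the same is true for every continuous, strictly increasing concave $f$.

The idea of the coupling is as follows. We write $b=b_0+\gamma$, where $b_0$ is strictly dissipative and $\gamma$ is bounded. During a short time step, the copy started at $x$ subtracts from the common noise the *mean* displacement that $\gamma$ will cause. This makes the step contractive on average, but it changes the law of the noise. The law is restored exactly by occasional reflections in the directions $\gamma(z)$, where $z$ is drawn from the occupation measure of the diffusion started at $x$.

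A reflection moves a Gaussian vector by an amount of order one in any dimension. Moreover, the occupation measures are Lipschitz in $x$ for the total variation norm, so nearby copies can use the same mirrors with high probability. To get a good rate, we alternate these steps with periods in which each copy is coupled by reflection to a reference process that hardly depends on $x$.

Sections 2 and 3 contain the results. Sections 4 to 7 contain the proofs.

## 2 Main results for grand couplings

### 2.1 Grand couplings and contractivity on $\mathbb R^d$

Set
$$k=K/4,\qquad \Lambda_0=5\Lambda^2/K,\qquad M=\max(\Lambda_0R,\sqrt k),\qquad h_0=\Big(\frac{k}{100\Lambda_0M}\Big)^2 .$$
For $h\in(0,h_0]$ let $\theta=352M/(k\sqrt h)$ and
$$f_h(r)=1-\Big(1+\frac r{\sqrt h}\Big)^{-\theta}+(1+\theta)^{-\theta-1}\frac r{\sqrt h},\qquad c_h=\frac k4(1+\theta)^{-\theta-2}.$$
The function $f_h$ is concave, and
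$$(1+\theta)^{-\theta-1}r\le\sqrt h\,f_h(r)\le(1+\theta)r. \tag{4}$$

**Theorem 1 (Simultaneous contraction in one step).** *For every $h\in(0,h_0]$ there is a grand coupling on the time interval $[0,h]$ such that for all $x,y\in\mathbb R^d$,*
$$\mathbb Ef_h(|X_h^x-X_h^y|)\le(1-c_hh)\,f_h(|x-y|),\qquad \mathbb E\sup_{s\le h}|X_s^x-X_s^y|\le4|x-y|.$$

Concatenating independent copies already answers the question, but with a poor rate. To state a better one we recall the result of [7]. Since $b$ is Lipschitz, $\kappa$ is continuous. Let
$$R_0=\inf\{s>0:\kappa\ge0\text{ on }[s,\infty)\},\qquad R_1=\inf\{s>R_0: s(s-R_0)\kappa\ge8\text{ on }[s,\infty)\},$$
$$\frac1c=\int_0^{R_1}\!\!\int_0^s\exp\Big(\frac14\int_t^su\,\kappa(u)^-du\Big)dt\,ds\ \le\ \frac12\big(R+\sqrt{8/K}\big)^2e^{LR^2/8}. \tag{5}$$
By [7, Theorem 1 and its proof], there is a concave function $f\in C^1([0,\infty))$, of class $C^2$ on $(0,\infty)\setminus\{R_1\}$, with
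$$f(0)=0,\qquad \tfrac12e^{-LR^2/8}\le f'\le1,\qquad 2f''-\tfrac12r\kappa f'\le-cf. \tag{6}$$
These are the function and the rate in (3).

**Theorem 2 (Dimension-free contractivity of a grand coupling).** *There is a grand coupling such that*
$$\mathbb E|X_t^x-X_t^y|\le A\,e^{-\bar ct}|x-y|\qquad\text{for all }x,y\in\mathbb R^d,\ t\ge0, \tag{7}$$
*where*
$$\bar c=\frac{\min(c,K)}{1500\,(1+L/K)}$$
*and $A$ depends only on $K,L,R,\Lambda$. Moreover, for some $\tau>0$ one has $X_{j\tau}^x=F_j\circ\dots\circ F_1(x)$ with independent, identically distributed random maps $F_j$.*

In particular, $\bar c$ keeps the exponential factor $e^{-LR^2/8}$ of reflection coupling. The sharpness of this factor for two copies is discussed in [7, Example 4].

**Remark 1 (Limitations).** The two-sided Lipschitz bound is not needed in [7]. Here it enters $A$ but not $\bar c$. The proof gives a bound for $A$ that is doubly exponential in the parameters. The maps $x\mapsto X_t^x$ have jumps, and the coupling looks ahead in the common noise by one time step. We do not know whether (7) holds for higher moments, or for a flow of continuous maps with dimension-free constants.

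### 2.2 Consequences

For weights $w_{ij}\ge0$ and probability measures $\mu_1,\dots,\mu_N$ on $\mathbb R^d$, consider the multi-marginal transport cost
$$\mathcal W(\mu_1,\dots,\mu_N)=\inf\Big\{\sum_{i,j}w_{ij}\,\mathbb E|Z_i-Z_j|:\ Z_i\sim\mu_i\text{ for all }i\Big\}.$$
Let $\mu$ be the stationary distribution of (1).

**Corollary 3 (Many marginals, and convergence from the past).**

1. *For all $N$, all weights and all $t\ge0$,*
$$\mathcal W(\mu_1p_t,\dots,\mu_Np_t)\le Ae^{-\bar ct}\,\mathcal W(\mu_1,\dots,\mu_N).$$
2. *There is a random variable $Y\sim\mu$ such that for every $x$, the points $Y_j^x=F_1\circ\dots\circ F_j(x)$ converge to $Y$ almost surely, and*
$$\mathbb E|Y_j^x-Y|\le Ae^{-\bar cj\tau}\int|x-y|\,\mu(dy).$$

### 2.3 Interacting diffusions

On $(\mathbb R^d)^n$, with the norm $\|x\|_1=\sum_i|x^i|$, consider the system
$$dX_t^i=\big(b(X_t^i)+\zeta^i(X_t)\big)dt+dB_t^i,\qquad i=1,\dots,n, \tag{8}$$
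driven by independent Brownian motions. Assume that there are $a_{ij}\ge0$ with
$$|\zeta^i(x)-\zeta^i(y)|\le\sum_ja_{ij}|x^j-y^j|,\qquad \max_j\sum_ia_{ij}\le\lambda .$$

**Theorem 4 (Weak interactions).** *There are $\lambda_0,A'>0$, depending only on $K,R,\Lambda$, such that for $\lambda\le\lambda_0$ the system (8) has a grand coupling with*
$$\mathbb E\|X_t^x-X_t^y\|_1\le A'e^{-c_{h_0}t/2}\|x-y\|_1\qquad\text{for all }x,y,t.$$

## 3 Main results for a fixed concave distance

The function $f_h$ in Theorem 1 degenerates as $h\downarrow0$, whereas (3) uses one function for all times. We now show that this cannot be avoided. Call $f:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous, concave and strictly increasing with $f(0)=0$. For an affine subspace $E\subseteq\mathbb R^d$, let $\operatorname{div}_Eb$ be the divergence on $E$ of the tangential part of $b$.

**Theorem 5 (Obstruction).** *Let $f$ be admissible. Suppose that for arbitrarily small $t>0$ there are random variables $X^x\sim p_t(x,\cdot)$, $x\in\mathbb R^d$, on one probability space such that*
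$$\mathbb Ef(|X^x-X^y|)\le f(|x-y|)\qquad\text{for all }x,y. \tag{9}$$
*Let $E$ have dimension $m$, where either $m=4$, or $m=2$ and $f'(0)<\infty$. Then*
$$\int_E\chi^2\operatorname{div}_Eb\ \le\ \frac m4\int_E|\nabla\chi|^2\qquad\text{for all non-negative }\chi\in C_c^1(E). \tag{10}$$

No Markov property or symmetry of the coupling is assumed. In Example 3, take $E$ through the centre of the ball. There $\operatorname{div}_Eb=mL/2$, so (10) forces $LD^2\le2j^2$, where $j^2$ is the first Dirichlet eigenvalue of the unit ball in $\mathbb R^m$. We have $2j^2<12$ for $m=2$ and $2j^2<30$ for $m=4$. This proves the claims in the example.

**Theorem 6 (Contractive flows in low dimension).** *Let $d\le3$. There are an admissible $f$ and $c'>0$, depending only on $K,L,R$, and a stochastic flow of homeomorphisms with independent increments and one-point motion (1), such that*
$$\mathbb Ef(|X_t^x-X_t^y|)\le e^{-c't}f(|x-y|)\qquad\text{for all }x,y,t.$$
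*The function $f$ is a multiple of $r^{1/5}$ near zero and is affine for large $r$.*

The threshold $d=4$ is known from isotropic Brownian flows of potential type, whose top Lyapunov exponent changes sign there (Le Jan [12], Baxendale and Harris [2]). Theorem 6 uses this noise. Theorem 5 shows that no other coupling overcomes the threshold.

## 4 Couplings of Gaussian vectors

Let $w:\mathbb R^d\to\mathbb R^d$ be measurable with $|w|\le\varepsilon\le1/12$. Let $S_z$ be the reflection in the hyperplane $w(z)^\perp$, with $S_z=I$ if $w(z)=0$. For a probability density $q$ on $\mathbb R^d$ put
$$v_q=\int w(z)q(z)\,dz,\qquad \lambda_q(z,g)=q(z)\,(w(z)\cdot g)^- .$$

Take a standard normal vector $G$ and an independent Poisson point process of unit intensity on $[0,1]\times\mathbb R^d\times(0,\infty)$. Define a process $(\xi_u)_{u\in[0,1]}$ as follows. It starts at $G$ and moves with velocity $-v_q$. It *accepts* a Poisson point $(u,z,a)$ if $a<\lambda_q(z,\xi_{u-})$, and then jumps to $S_z\xi_{u-}$.

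Since $|\xi_u|\le|G|+1$, only points with $a<q(z)(|G|+1)$ can be accepted, and almost surely there are finitely many of these. We set $G^q=\xi_1$, and $G^q=G$ on the exceptional null set. The same $G$ and the same Poisson process are used for every $q$. The construction is jointly measurable if $q$ depends measurably on a parameter.

The jump rule is that of the bouncy particle sampler [3, 20], and the shared thinning is as in [1, 10, 13]. For Gaussian shifts on the line, a coupling with a similar purpose is due to Wilson [22].

**Lemma 1.** *Each $G^q$ is standard normal, and $\mathbb E|G^q-G|\le2\varepsilon$. For two densities $q,q'$ put*
$$\Delta=\|q-q'\|_{L^1},\qquad J=G^q-G^{q'}+v_q-v_{q'}.$$
*Let $\mathcal N$ be the event that at least one of the two processes accepts a point. Let $\mathcal D\subseteq\mathcal N$ be the event that some point is accepted by exactly one of them. Then $J=0$ outside $\mathcal N$, $|J|\le2|v_q-v_{q'}|$ outside $\mathcal D$, and*
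$$\mathbb P(\mathcal N)\le\varepsilon,\qquad \mathbb P(\mathcal D)\le2\varepsilon\Delta,\qquad \mathbb E[|J|;\mathcal D]\le11\varepsilon\Delta .$$

**Proof.** Decomposing according to the number of jumps shows that the density of $\xi_u$ is the minimal non-negative solution of
$$\partial_u\nu(g)=v_q\cdot\nabla\nu(g)+\int\big[\lambda_q(z,S_zg)\nu(S_zg)-\lambda_q(z,g)\nu(g)\big]dz,$$
understood in integrated form along characteristics, with the standard normal density $\phi$ as initial value. For $\nu=\phi$ the first term on the right is $-(v_q\cdot g)\phi$, and the second is
$$\phi(g)\int q(z)\big[(w(z)\cdot g)^+-(w(z)\cdot g)^-\big]dz=(v_q\cdot g)\phi(g).$$
So $\phi$ is a solution, and it dominates the density of $\xi_u$. Both have mass one, hence $\xi_u$ is standard normal for every $u$.

The expected number of accepted points is therefore at most $\varepsilon/\sqrt{2\pi}$, which gives $\mathbb P(\mathcal N)\le\varepsilon$. Next let
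$$j_q(g)=\int\lambda_q(z,g)|S_zg-g|\,dz=2\int q\,|w|\,\big((\hat w\cdot g)^-\big)^2dz,\qquad \hat w=w/|w|.$$
Then $\int j_q\phi\le\varepsilon$, so $\mathbb E|G^q-G|\le|v_q|+\varepsilon\le2\varepsilon$. By Minkowski's inequality, $\|j_q\|_{L^2(\phi)}\le3\varepsilon$. Let $H_q(g)=\int_0^1\mathbb E_g\,j_q(\xi_u)\,du$ be the expected total length of the jumps when the process starts at $g$. Since $\phi$ is invariant, $\|H_q\|_{L^2(\phi)}\le3\varepsilon$.

Now let $\xi,\xi'$ correspond to $q,q'$, and put $\delta=|v_q-v_{q'}|\le\varepsilon\Delta$. Let $\sigma$ be the first time at which a point is accepted by exactly one process. A common reflection preserves $|\xi-\xi'|$, so $|\xi_u-\xi'_u|\le u\delta$ for $u<\sigma$. The two pathwise claims on $J$ follow.

For $u\le\sigma$, the intensity in $(u,z)$ of points accepted by exactly one process is
$$|\lambda_q(z,\xi_{u-})-\lambda_{q'}(z,\xi'_{u-})|\ \le\ \iota_u(z):=|q(z)-q'(z)|\,|w(z)\cdot\xi_{u-}|+\varepsilon\delta q'(z).$$
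Here $\int\|\iota_u(z)\|_{L^2(\mathbb P)}dz\le\varepsilon\Delta+\varepsilon\delta\le2\varepsilon\Delta$. In particular $\mathbb P(\mathcal D)\le2\varepsilon\Delta$.

On $\mathcal D$ we have $|J|\le2\delta+\Sigma$, where $\Sigma$ is the total length of the jumps of both processes during $[\sigma,1]$. Let $z_\sigma$ be the mark of the point at time $\sigma$. By the strong Markov property, the conditional expectation of $\Sigma$ at time $\sigma$ is at most $\Gamma_\sigma(z_\sigma)+\Gamma'_\sigma(z_\sigma)$, where
$$\Gamma_u(z)=|S_z\xi_{u-}-\xi_{u-}|+H_q(\xi_{u-})+H_q(S_z\xi_{u-})$$
and $\Gamma'$ is defined in the same way from $\xi'$ and $q'$. For fixed $(u,z)$, the $L^2(\mathbb P)$ norm of $\Gamma_u(z)+\Gamma'_u(z)$ is at most $2(2+6\varepsilon)\le5$. The compensation formula and the Cauchy–Schwarz inequality give
$$\mathbb E[\Sigma;\mathcal D]\le\int_0^1\!\!\int\mathbb E\big[\iota_u(z)(\Gamma_u(z)+\Gamma'_u(z))\big]dz\,du\le10\varepsilon\Delta .$$
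Finally, $\delta\le2\varepsilon$ implies $2\delta\,\mathbb P(\mathcal D)\le8\varepsilon^2\Delta\le\varepsilon\Delta$. ∎

## 5 Proofs for grand couplings

We begin with a decomposition of the drift and a standard smoothing estimate.

**Lemma 2.** *One can write $b=b_0+\gamma$, where $b_0$ and $\gamma$ are $\Lambda_0$-Lipschitz, $|\gamma|\le M$, and*
$$(x-y)\cdot(b_0(x)-b_0(y))\le-k|x-y|^2\qquad\text{for all }x,y.$$

**Proof.** Let $s=K/(2\Lambda^2)$ and $\Psi(x)=x+sb(x)$. If $|x-y|\ge R$ then
$$|\Psi(x)-\Psi(y)|^2\le(1-Ks+\Lambda^2s^2)|x-y|^2\le(1-ks)^2|x-y|^2 .$$
Restrict $\Psi$ to a maximal $R$-separated set. By Kirszbraun's theorem, the restriction has a $(1-ks)$-Lipschitz extension $\Psi_0$ to $\mathbb R^d$. Then $b_0(x)=(\Psi_0(x)-x)/s$ satisfies the stated inequality and is $4\Lambda^2/K$-Lipschitz. The difference $\gamma=b-b_0$ is $\Lambda_0$-Lipschitz and vanishes on the separated set. By maximality, $|\gamma|\le\Lambda_0R$. ∎

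Fix $h\le h_0$ and set $\varepsilon=M\sqrt h$ and $\alpha=kh/2$. Then
$$\Lambda_0\varepsilon\le k/100,\qquad \Lambda_0^2h\le k/10^4,\qquad \theta=176\,\varepsilon/\alpha. \tag{11}$$
By Girsanov's theorem, the measure $h^{-1}\int_0^hp_s(x,\cdot)\,ds$ has a density $q_x$. We choose it jointly measurable.

**Lemma 3.** $\|q_x-q_y\|_{L^1}\le4\min(|x-y|/\sqrt h,\,1)$.

**Proof.** Let $X$ solve (1) from $x$, and let $s\le h$ and $r=|x-y|$. The process $Y_u=X_u+(1-u/s)(y-x)$ starts at $y$ and satisfies $Y_s=X_s$. It solves (1) with an additional adapted drift bounded by $\Lambda r+r/s\le2r/s$. Girsanov's theorem and Pinsker's inequality give $\|p_s(x,\cdot)-p_s(y,\cdot)\|_{L^1}\le2r/\sqrt s$. Average over $s$, and note that the norm is at most 2. ∎

**The coupling for one step.** Let $B$ be a Brownian motion on $[0,h]$. Apply Section 4 with $G=B_h/\sqrt h$, with $w=\sqrt h\,\gamma$, and with a Poisson process independent of $B$. Write $G^x=G^{q_x}$ and $v_x=v_{q_x}$. Define, path by path,
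$$B_s^x=B_s+\frac s{\sqrt h}(G^x-G),\qquad X_s^x=x+\int_0^sb(X_u^x)\,du+B_s^x. \tag{12}$$
The Brownian bridge $B_s-sG/\sqrt h$ is independent of the standard normal vector $G^x$. Hence $B^x$ is a Brownian motion, and (12) is a grand coupling.

**Lemma 4.** *Let $r=|x-y|>0$, $\rho=r/\sqrt h$ and $r'=|X_h^x-X_h^y|$. Let $\mathcal D$ be the event of Lemma 1 for $q_x,q_y$. There are random variables $U,V\ge0$ with $r'\le U+V$, $V=0$ outside $\mathcal D$, $U\ge r$ on $\mathcal D$, and*
$$\mathbb EU\le(1-\alpha)r,\qquad \mathbb P(\mathcal D)\le8\varepsilon(\rho\wedge1),\qquad \mathbb EV\le88\,\varepsilon\sqrt h\,(\rho\wedge1). \tag{13}$$

**Proof.** Let $Y$ be the solution started at $y$ and driven by $B^x$. Put $z=x-y$ and $Z_s=X_s^x-Y_s$. By Gronwall's lemma, $|Z_s|\le2r$ and $|Z_s-z|\le2\Lambda hr$. Since $X^x$ and $Y$ both have the law of a solution of (1),
$$\bar\gamma:=\sqrt h\,(v_x-v_y)=\mathbb E\int_0^h\big(\gamma(X_s^x)-\gamma(Y_s)\big)ds .$$
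With $\hat Z=Z_h-\bar\gamma$ we get
$$|\bar\gamma|\le2\Lambda_0hr,\qquad |\hat Z-z|\le4\Lambda_0hr. \tag{14}$$

The contribution of $\gamma$ to $\mathbb E\hat Z$ cancels. Comparing $b_0(X_s^x)$ with $b_0(Y_s+z)$, we obtain
$$\mathbb E[z\cdot(\hat Z-z)]=\mathbb E\int_0^hz\cdot\big(b_0(X_s^x)-b_0(Y_s)\big)ds\le(-kh+2\Lambda_0^2h^2)r^2 .$$
Since $|\hat Z|\le r+z\cdot(\hat Z-z)/r+|\hat Z-z|^2/(2r)$, it follows that
$$\mathbb E|\hat Z|\le(1-kh+10\Lambda_0^2h^2)\,r. \tag{15}$$

The noises of $Y$ and $X^y$ differ by $(s/h)D$, where $D=\sqrt h(G^x-G^y)=\sqrt hJ-\bar\gamma$. Therefore
$$|Y_s-X_s^y|\le2|D|,\qquad |Y_h-X_h^y-D|\le2\Lambda h|D|. \tag{16}$$
As $Z_h+D=\hat Z+\sqrt hJ$, this gives
$$r'\le|\hat Z|+4\Lambda_0^2h^2r+2\sqrt h\,|J|. \tag{17}$$
By Lemma 1, the last term vanishes outside $\mathcal N$, and it is at most $4|\bar\gamma|\le8\Lambda_0hr$ outside $\mathcal D$. So $r'\le U+V$ holds with
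$$U=\begin{cases}|\hat Z|+4\Lambda_0^2h^2r&\text{outside }\mathcal N,\\ (1+13\Lambda_0h)r&\text{on }\mathcal N,\end{cases}\qquad V=2\sqrt h\,|J|\,\mathbf 1_{\mathcal D}.$$
By (14), (15) and (11),
$$\mathbb EU\le(1-kh+14\Lambda_0^2h^2+17\Lambda_0h\varepsilon)\,r\le(1-\alpha)r .$$
The other two bounds follow from Lemmas 1 and 3. ∎

**Proof of Theorem 1.** Put $\rho'=r'/\sqrt h$, $\psi(\rho)=1-(1+\rho)^{-\theta}$ and $\omega=(1+\theta)^{-\theta-1}$, so that $f_h(r)=\psi(\rho)+\omega\rho$. Since $\psi\le1$ and $U\ge r$ on $\mathcal D$,
$$\psi(\rho')\le\psi(U/\sqrt h)+(1-\psi(\rho))\mathbf 1_{\mathcal D}.$$
We have $1-\psi(\rho)=(1+\rho)\psi'(\rho)/\theta$ and $(\rho\wedge1)(1+\rho)\le2\rho$. Concavity, (13) and (11) then yield
$$\mathbb E\psi(\rho')\le\psi(\rho)-\Big(\alpha-\frac{16\varepsilon}\theta\Big)\rho\,\psi'(\rho)\le\psi(\rho)-\frac\alpha2\rho\,\psi'(\rho).$$
Also by (13),
$$\mathbb E\rho'\le(1-\alpha)\rho+\frac{\alpha\theta}2(\rho\wedge1)\le\rho-\frac\alpha2\rho+\frac{\alpha\theta}2\rho\,\mathbf 1_{\{\rho\le\theta\}} .$$
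For $\rho\le\theta$ we have $\psi'(\rho)\ge\omega\theta$. Adding the two estimates therefore gives
$$\mathbb Ef_h(r')\le f_h(r)-\alpha\omega\rho/2\le(1-c_hh)f_h(r),$$
where the last step uses (4).

Finally, Lemmas 1 and 3 give $\mathbb E|G^x-G^y|\le14\varepsilon\|q_x-q_y\|_{L^1}\le56\varepsilon\rho$. By (16), $\mathbb E\sup_s|X_s^x-X_s^y|\le2r+2\,\mathbb E|D|\le4r$. ∎

For Theorem 2 we need a reflection coupling that depends in a Lipschitz way on its initial condition, with dimension-free constants. We obtain it by tilting the mirror into one additional dimension. Put
$$c_1=\min(c,K),\qquad \ell=K+L,\qquad \delta=\ell^{-1/2},\qquad \vartheta(r)=\frac\pi2\min(r/\delta,1),$$
$$\mathbf n(z)=\Big(\frac z{|z|}\sin\vartheta(|z|),\ \cos\vartheta(|z|)\Big)\in\mathbb R^{d+1},\qquad \mathbf n(0)=(0,1).$$
Let $\mathbf B$ be a Brownian motion in $\mathbb R^{d+1}$, and let $P$ be the projection onto the first $d$ coordinates. Consider
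$$d\tilde X=b(\tilde X)\,dt+P\,d\mathbf B,\qquad dX=b(X)\,dt+P(I-2\mathbf n\mathbf n^\top)\,d\mathbf B,\qquad \mathbf n=\mathbf n(X-\tilde X). \tag{18}$$

**Lemma 5.** *The system (18) has Lipschitz coefficients, and each component solves (1) in law. For deterministic initial values,*
$$\mathbb E|X_t-\tilde X_t|\le2e^{LR^2/8}e^{-c_1t/2}\big(|X_0-\tilde X_0|+2\delta\big). \tag{19}$$
*If $(X',\tilde X')$ is a second solution driven by $\mathbf B$, then*
$$|\tilde X_t-\tilde X_t'|\le e^{\ell t/2}|\tilde X_0-\tilde X_0'|,\qquad \mathbb E|X_t-X_t'|\le e^{21\ell t}\big(|X_0-X_0'|+|\tilde X_0-\tilde X_0'|\big). \tag{20}$$

**Proof.** The derivative of $\mathbf n$ maps the radial and the tangential directions to orthogonal directions, with factors $\vartheta'(r)$ and $\sin\vartheta(r)/r$. So $\mathbf n$ is $\pi/(2\delta)$-Lipschitz. For $\mathbf n=\mathbf n(z)$ and $\mathbf n'=\mathbf n(z')$ we get, in Hilbert–Schmidt norm,
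$$\|2\mathbf n\mathbf n^\top-2\mathbf n'\mathbf n'^\top\|^2=8\big(1-(\mathbf n\cdot\mathbf n')^2\big)\le8|\mathbf n-\mathbf n'|^2\le20\ell|z-z'|^2 .$$
Thus $Q=|X-X'|^2+|\tilde X-\tilde X'|^2$ has drift at most $(L+40\ell)Q$. This gives the second bound in (20). The first follows from $\kappa\ge-L$. The marginal laws are identified by Lévy's characterization.

Up to its hitting time of zero, after which it stays there, $r_t=|X_t-\tilde X_t|$ has drift at most $-r_t\kappa(r_t)/2$ and martingale part $2\sin\vartheta(r_t)\,dW_t$, for a real Brownian motion $W$. With $f$ as in (6), define
$$g(r)=2f'(\delta)\sqrt{\delta r}\quad(r\le\delta),\qquad g(r)=f(r)-f(\delta)+2\delta f'(\delta)\quad(r\ge\delta).$$
This function is concave, and it is $C^1$ and piecewise $C^2$ on $(0,\infty)$. We claim that
$$2\sin^2\vartheta\;g''-\tfrac12r\kappa g'\le-\tfrac12c_1g\qquad\text{for }r\notin\{\delta,R_1\}.$$
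For $r<\delta$ we have $\sin\vartheta\ge r/\delta$, so the left side is at most $(-\ell/2+L/4)g\le-Kg/2$. For $r>\delta$ it is at most $-cf$ by (6), and $g\le2f$ because $\delta f'(\delta)\le f(\delta)$.

By Itô's formula, localization and Fatou's lemma, $\mathbb Eg(r_t)\le e^{-c_1t/2}g(r_0)$. Since $\frac12e^{-LR^2/8}r\le g(r)\le r+2\delta$, this proves (19). ∎

**Proof of Theorem 2.** Take $h=h_0$. Let $T\ge h$, to be chosen below, and let $T_1$ be the smallest multiple of $h$ with $T_1\ge176\ell T/K$. Put
$$\eta=e^{-c_1T/4},\qquad \beta=e^{-21\ell T},\qquad\text{so that}\qquad e^{-kT_1/2}\le e^{-22\ell T}\le\eta^2\beta. \tag{21}$$
Below, $C\ge1$ denotes constants that depend only on $K,L,R,\Lambda$, and not on $T$. We construct a grand coupling on $[0,\tau]$, where $\tau=T_1+T$, in two phases. Write $r=|x-y|$ and $r_t=|X_t^x-X_t^y|$.

*First phase.* On $[0,T_1]$, concatenate independent copies of (12). Let $B$ be the concatenation of the unmodified Brownian motions, and define the reference processes
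$$\tilde X_t^x=x+\int_0^tb_0(\tilde X_s^x)\,ds+B_t .$$
(A strictly dissipative reference process at bounded distance is also used in [16].) We have $|\tilde X^x_{T_1}-\tilde X^y_{T_1}|\le e^{-kT_1}r$. The noise of $X^x$ differs from $B$ by a drift whose expected norm is at most $2\varepsilon/\sqrt h=2M$, by Lemma 1. Lemma 2 therefore gives
$$\mathbb E|X_{T_1}^x-\tilde X_{T_1}^x|\le3M/k. \tag{22}$$

Let $\mathcal G_j$ be the event that $\mathcal D$ occurs for the pair $(X^x,X^y)$ in none of the first $j$ steps. By Lemma 4, $\mathbb E[r_{jh};\mathcal G_j]\le(1-\alpha)^jr$, and hence $\mathbb P(\mathcal G_j\setminus\mathcal G_{j+1})\le8M(1-\alpha)^jr$. For $\mathcal G=\mathcal G_{T_1/h}$ we obtain
$$\mathbb E[r_{T_1};\mathcal G]\le e^{-kT_1/2}r,\qquad \mathbb P(\mathcal G^c)\le Cr,\qquad \sup_{t\le T_1}\mathbb Er_t\le Cr. \tag{23}$$
The last bound comes from Theorem 1 and (4).

*Second phase.* On $[T_1,\tau]$, let every pair $(X^x,\tilde X^x)$ follow (18), with one Brownian motion $\mathbf B$ that is independent of the first phase. Then $(X^x)$ is a grand coupling on $[0,\tau]$. Conditioning on the first phase and using (20), (21) and (23), we get
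$$\mathbb E[r_\tau;\mathcal G]\le2\eta^2r,\qquad \sup_{t\le\tau}\mathbb Er_t\le C\beta^{-1}r. \tag{24}$$
On the other hand, $r_\tau\le|X^x_\tau-\tilde X^x_\tau|+|\tilde X^x_\tau-\tilde X^y_\tau|+|\tilde X^y_\tau-X^y_\tau|$. So by (19)–(22),
$$\mathbb Er_\tau\le C\eta^2+e^{\ell T/2-kT_1}r\le C\eta^2(1+\beta r). \tag{25}$$

*Contraction.* As in [9], use the distance function $\varrho(r)=\min(r/\eta,1)+\beta r$. If $r\le\eta$, then (23) and (24) give
$$\mathbb E\varrho(r_\tau)\le\eta^{-1}\mathbb E[r_\tau;\mathcal G]+\mathbb P(\mathcal G^c)+\beta\,\mathbb Er_\tau\le Cr\le C\eta\,\varrho(r).$$
If $r\ge\eta$, then (25) gives $\mathbb E\varrho(r_\tau)\le2\eta^{-1}\mathbb Er_\tau\le C\eta\,\varrho(r)$.

Let $C_*$ be a constant valid in both cases, and choose $T=\max(h,8c_1^{-1}\log C_*)$. Since $\tau\le178\ell T/K$, we have $C_*\eta\le e^{-c_1T/8}\le e^{-\bar c\tau}$. Concatenating independent copies of the coupling on $[0,\tau]$ gives
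$$\mathbb E\varrho(r_{j\tau})\le e^{-\bar cj\tau}\varrho(r)\qquad\text{for all }j.$$
Now $\beta r\le\varrho(r)\le2r/\eta$, and (24) controls intermediate times. Hence (7) holds with prefactor $Ce^{\bar c\tau}\eta^{-1}\beta^{-2}$. By (5), this is bounded in terms of $K,L,R,\Lambda$. ∎

**Proof of Corollary 3.** For the first part, take any coupling $(Z_i)$ of the $\mu_i$ that is independent of the grand coupling, and apply (7) to the variables $X_t^{Z_i}$.

For the second part, note that $F_1\circ\dots\circ F_j$ has the same finite-dimensional laws as $F_j\circ\dots\circ F_1$. Hence
$$\mathbb E|Y_j^x-Y_{j+i}^{x'}|\le Ae^{-\bar cj\tau}\int|x-y|\,p_{i\tau}(x',dy).$$
Taking $i=1$ and $x'=x$ gives convergence almost surely and in $L^1$. Taking $i=0$ shows that the limit does not depend on $x$. Finally, $p_t(x,\cdot)\to\mu$ in the Kantorovich distance by [7]. This identifies the law of the limit, and letting $i\to\infty$ gives the bound. ∎

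## 6 Application to interacting diffusions

**Proof of Theorem 4.** Let $h=h_0$ and $\lambda\le\Lambda$. Let $q_x^i$ be the density of the law of the $i$-th component of (8), started at $x$ and averaged over times in $[0,h]$. Construct the noise $B^{x,i}$ as in (12) from $q_x^i$, with independent randomness for different $i$. These are independent Brownian motions, so solving (8) with them defines a grand coupling on $[0,h]$.

Fix $x,y$ and put $r_i=|x^i-y^i|$. Constants $C$ now depend only on $K,R,\Lambda$. We write $O_i$ for any non-negative random variables with $\sum_i\mathbb EO_i\le C\lambda\|x-y\|_1$. With $\mathbf a=(a_{ij})$ and $\mathbf r=(r_i)$, define
$$(e_i)=\mathbf a\exp(h\Lambda I+h\mathbf a)\,\mathbf r .$$
Then $\sum_ie_i\le2\lambda\|x-y\|_1$. The interaction enters Lemmas 3 and 4 in three places.

(a) In the proof of Lemma 3, shift only the $i$-th component, and couple the other components synchronously. By Gronwall's lemma, the vector of distances stays below $\exp(h\Lambda I+h\mathbf a)\mathbf r$ in each entry. So the additional drift is at most $2r_i/s+e_i$, and
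$$\|q_x^i-q_y^i\|_{L^1}\le4\min(r_i/\sqrt h,1)+\sqrt h\,e_i .$$

(b) For the synchronous pair $(X^x,Y)$ in Lemma 4, the same argument gives $|\zeta^i(X^x_s)-\zeta^i(Y_s)|\le e_i$. Hence (14) holds in component $i$ up to an additive error $Ce_i$. If $he_i\le r_i$, the computation leading to (15) gives (15) up to $Ce_i$. If $he_i>r_i$, the same conclusion holds because $|\hat Z^i|\le Ce_i$.

(c) By Gronwall's lemma, $\sup_s\|Y_s-X_s^y\|_1\le2\sum_j|D^j|$. By (a) and Lemma 1, this has expectation at most $C\|x-y\|_1$. Thus $\int_0^h|\zeta^i(Y_s)-\zeta^i(X_s^y)|\,ds=O_i$, and (16) and (17) hold in component $i$ up to $O_i$.

Define $U_i,V_i$ by the formulas in Lemma 4. Then $r_i'\le U_i+V_i+O_i$, with $V_i=0$ outside $\mathcal D_i$ and $U_i\ge r_i$ on $\mathcal D_i$. The bounds (13) hold up to $\mathbb EO_i$. Since $\psi$ is Lipschitz and $0\le\psi\le1$, the proof of Theorem 1 gives
$$\sum_i\mathbb Ef_h(r_i')\le(1-c_hh)\sum_if_h(r_i)+C\lambda\|x-y\|_1 .$$
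By (4), the right side is at most $(1-c_hh/2)\sum_if_h(r_i)$ if $\lambda\le\lambda_0$, for a suitable $\lambda_0=\lambda_0(K,R,\Lambda)$. Now concatenate independent steps and use (4) again. Intermediate times are controlled by (b) and (c). ∎

## 7 Proofs for a fixed concave distance

Reflection coupling makes the difference of two noises parallel to the line joining the two points. The next lemma limits how far this can hold for all pairs at once. Let $\langle\cdot\rangle$ denote the average over unit vectors $e\in\mathbb R^m$.

**Lemma 6.** *Let $m\in\{2,4\}$. There is $\beta_m>1$, with $\beta_4=2$, such that the quadratic forms $Q_e(u)=|u|^2-\beta_m(e\cdot u)^2$ satisfy*
$$\int\big\langle Q_e(V(x+re)-V(x))\big\rangle\,dx\ge0\qquad\text{for all }r>0,\ V\in L^2(\mathbb R^m;\mathbb R^m).$$

**Proof.** For $a>0$ put $\varphi(s)=1-\cos(as)$. By Plancherel's theorem and rotation invariance, it suffices to show that the eigenvalues of $\langle\varphi(e_1)ee^\top\rangle/\langle\varphi(e_1)\rangle$ are at most $1/\beta_m$. These eigenvalues are
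$$\nu(a)=\langle\varphi(e_1)e_1^2\rangle/\langle\varphi(e_1)\rangle\qquad\text{and}\qquad(1-\nu(a))/(m-1).$$

For $m=2$, the function $\nu$ is continuous with values in $(0,1)$. It tends to $3/4$ as $a\to0$ and to $1/2$ as $a\to\infty$. So it is bounded away from 0 and 1, as required.

For $m=4$ we must show $\nu\le1/2$. The density of $e_1$ is proportional to $\sqrt{1-s^2}$. Let $W(s)=(1-s^2)^{3/2}$ and $\Phi(s)=\int_0^s\varphi$. Integration by parts gives
$$3\int_0^1\varphi\,(1-2s^2)\sqrt{1-s^2}\,ds=\int_0^1\varphi\,(3W+sW')\,ds=\int_0^1(3\Phi-s\varphi)(-W')\,ds .$$
With $u=as$ we have $a(3\Phi-s\varphi)=u(2+\cos u)-3\sin u$. This is non-negative, because
$$\frac d{du}\Big(u-\frac{3\sin u}{2+\cos u}\Big)=\Big(\frac{1-\cos u}{2+\cos u}\Big)^2 .$$
Since $W'\le0$, the claim follows. ∎

**Proof of Theorem 5.** After a rigid motion we may assume $E=\mathbb R^m\times\{0\}$.

There are arbitrarily small $r>0$ at which $f$ is twice differentiable and
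$$-rf''(r)\le(\beta_m-1)f'(r). \tag{26}$$
Otherwise, the non-decreasing function $-\log f'$ would have derivative larger than $(\beta_m-1)/r$ almost everywhere near zero. Then $f'(r)\ge\mathrm{const}\cdot r^{1-\beta_m}$ near zero, with a positive constant. For $m=2$ this contradicts $f'(0)<\infty$. For $m=4$ it contradicts the integrability of $f'$.

Fix such an $r$, and put $\xi^x=(X^x-\mathbb EX^x)/\sqrt t$. As $t\downarrow0$ we have, locally uniformly in $x$,
$$\mathbb EX^x=x+tb(x)+o(t),\qquad \mathbb E[\xi^x(\xi^x)^\top]\to I,\qquad \mathbb E|\xi^x|^4=O(1).$$
These facts involve only the marginal laws. By (9), the field $x\mapsto\xi^x$ is continuous in probability, so we may take it jointly measurable.

Let $x\in E$ and $y=x+re\in E$ with $|e|=1$. Expand $z\mapsto f(|z|)$ to second order at $re$. For an increment $u$, the remainder is $o(|u|^2)$ as $u\to0$ and $O(|u|^2)$ globally, uniformly in $e$. With $\Xi=\xi^y-\xi^x$, the moment bounds and (9) give
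$$f'(r)\,e\cdot(b(y)-b(x))+\frac12\mathbb E\Big[f''(r)(e\cdot\Xi)^2+\frac{f'(r)}r\big(|\Xi|^2-(e\cdot\Xi)^2\big)\Big]\le o(1).$$
Let $\bar\xi^x$ be the projection of $\xi^x$ onto $E$. Using (26), and dropping the non-negative contribution of the directions normal to $E$, we obtain
$$\mathbb EQ_e(\bar\xi^y-\bar\xi^x)\le-2r\,e\cdot(b(y)-b(x))+o(1), \tag{27}$$
uniformly in $e$ and locally uniformly in $x$.

Now let $V(x)=\chi(x)\bar\xi^x$. Since $Q_e$ is a quadratic form,
$$Q_e(V(y)-V(x))=\chi(x)\chi(y)\,Q_e(\bar\xi^y-\bar\xi^x)+(\chi(y)-\chi(x))\big(\chi(y)Q_e(\bar\xi^y)-\chi(x)Q_e(\bar\xi^x)\big).$$
Moreover, $\mathbb EQ_e(\bar\xi^x)\to m-\beta_m$. Apply Lemma 6 to $V$, take expectations, insert (27), and let $t\downarrow0$. This yields
$$2r\int_E\big\langle\chi(x)\chi(x+re)\,e\cdot(b(x+re)-b(x))\big\rangle dx\le(m-\beta_m)\int_E\big\langle(\chi(x+re)-\chi(x))^2\big\rangle dx .$$
Divide by $2r^2/m$ and let $r\downarrow0$ along radii satisfying (26). By Rademacher's theorem on $E$ and dominated convergence,
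$$\int_E\chi^2\operatorname{div}_Eb\le\frac{m-\beta_m}2\int_E|\nabla\chi|^2 .$$
In both cases $(m-\beta_m)/2\le m/4$. ∎

**Proof of Theorem 6.** Let $\ell=K+L$ and
$$\mathcal C(z)=(I-4\ell zz^\top)\,e^{-2\ell|z|^2}.$$
This is the covariance of the gradient of a smooth stationary Gaussian field, and $\mathcal C(0)=I$. Let $N$ be a Brownian vector field with covariance $\min(s,t)\,\mathcal C(x-y)$. By [11, Section 4.5], the equation $dX=b(X)\,dt+N(dt,X)$ generates a flow of homeomorphisms with independent increments. By Lévy's characterization, its one-point motion is (1).

The difference $Z$ of two trajectories has quadratic variation $2(I-\mathcal C(Z))\,dt$. Put $r=|Z|$ and $s=2\ell r^2$. The eigenvalues of $I-\mathcal C(Z)$ are
$$D_\perp=1-e^{-s}\quad\text{on }Z^\perp,\qquad D_\parallel=D_\perp+2se^{-s}\quad\text{along }Z .$$
Let $r_1=1/(4\sqrt\ell)$ and $r_2=\max(R,\sqrt{8/K})$. Define $f\in C^1((0,\infty))$ by $f(r)=r^{1/5}$ on $[0,r_1]$ and $rf''=-p(r)f'$, where
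$$p=\tfrac45\ \text{ on }(0,r_1],\qquad p=2+5\ell r_2^2\ \text{ on }(r_1,r_2],\qquad p=0\ \text{ on }(r_2,\infty).$$
Then $f$ is admissible. Since $d-1\le2$, the drift of $f(|Z|)$ is at most
$$\frac{f'(r)}r\Big(2D_\perp-p(r)D_\parallel-\frac12r^2\kappa(r)\Big).$$
We bound the bracket on the three intervals.

- For $r\le r_1$ we have $s\le1/8$. Hence $D_\parallel\ge(3-s)D_\perp\ge\frac{23}8D_\perp$ and $D_\perp\ge\frac{15}{16}s$. The bracket is at most $-s/4+Lr^2/2=-Kr^2/2$.
- For $r_1<r\le r_2$ we have $D_\parallel\ge D_\perp\ge1/9$. The bracket is at most $-\frac59\ell r_2^2+Lr^2/2\le-Kr^2/2$.
- For $r>r_2$ the bracket is at most $2-Kr^2/2\le-Kr^2/4$.

So the drift is at most $-c'f(r)$ with $c'=\frac K4\inf_{r>0}rf'(r)/f(r)>0$. Distinct trajectories never meet, and the assertion follows from Itô's formula, localization and Fatou's lemma. ∎
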